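# A Short Privacy Proof for the Kantarcioglu–Clifton Union Protocol, with a Corrected Leakage Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kantarcioglu and Clifton mine association rules across several sites by forming the union of locally frequent itemsets under commutative encryption. Their main theorem bounds what this step discloses. This paper replaces their phase-by-phase proof with one simulator, for any fixed number of semihonest, noncolluding sites and a cipher that is pseudorandom on encoded items and random points. For three sites, we obtain their theorem as stated. For four or more, the statement is false, and we prove it with the exact leakage in place of the claimed one. The same proof gives the claimed bound for three or more sites once one merge in the protocol is postponed.

**Index Terms**—Data mining, privacy, set union, commutative encryption.

## 1 Introduction

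Organizations that hold similar records may want the association rules of their combined data without showing which patterns hold locally. Kantarcioglu and Clifton [1] solve this problem in two stages. The sites first form the union of their locally frequent itemsets, and then test each member for global support. The main result of [1], its Theorem 3.1, concerns the first stage. We call it the *union theorem*. It asserts that a site learns at most the union and:

1. the intersection sizes among odd-numbered sites,
2. the intersection sizes among even-numbered sites, and
3. how many itemsets are frequent at both an odd and an even site.

The union theorem cannot be proved in its printed generality, because it is false for four or more sites. Suppose that four insurers take part. Insurer 0 supports only the itemset $x$, and insurer 2 supports nothing. Of insurers 1 and 3, one supports only $x$ and the other only $y$. Neither the union nor the three statistics depend on which is which, yet insurer 0 can tell the two cases apart (Section 4).

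We assume a fixed number $N\ge3$ of semihonest, noncolluding sites and the cipher property (P) of Section 2.3, which is implied by the security requirement of [1]. One argument then proves:

- the union theorem as stated, for $N=3$;
- the union theorem with point 3 replaced by the finer statistic that is really disclosed, for every $N$; and
- the union theorem with points 1–3 unchanged, for every $N$, if one merge is postponed. This needs no additional key or round.

### 1.1 Proof Overview

We sort the lists that a site receives by *the set of other sites' keys that they carry*, ignoring the phase in which they arrive. Different key sets act as independent random labelings. A site therefore sees one Venn diagram per key set, filled with random labels, and privacy reduces to checking that the permitted statistics determine these diagrams. A table of the messages settles this.

Section 2 gives the definitions and the only lemma, and Section 3 the protocol and the proof. Sections 4 and 5 treat the counterexample and the cost of the repair.

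## 2 Background and Related Work

The proof in [1] builds a simulator for each phase and another for the last site. We keep its idea of reproducing known overlaps with random values. Grouping by key set removes the separate simulators, and it accounts for the dependence between phases, which is where that proof fails. We know of no other simulation proof for this protocol.

Tassa [2] restates the protocol and lists the same three disclosures to single sites. He then gives a different protocol, based on secret sharing and keyed hashing, that avoids them. Kuijpers et al. [3] use the protocol of [1] for decision trees, and Vaidya and Clifton [4] apply commutative encryption to intersection sizes. We have not found the counterexample or the repair in earlier work.

The cryptographic ideas below are not new. Hashing before commutative encryption comes from Huberman et al. [5]. Agrawal et al. [6] base two-party simulation proofs on security for random plaintexts, and Chen et al. [7] study this notion as commutative weak pseudorandom functions. Lemma 2.2 is the hybrid argument behind the Naor–Reingold function [8], and we prove it in full.

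### 2.1 Distributed Mining of Association Rules

In each iteration of the mining algorithm, the sites share a public set $C$ of $m$ candidate itemsets, written $CG_{(k)}$ in [1]. From its database, site $j\in\{0,\dots,N-1\}$ computes the set $LL_j\subseteq C$ of its locally large, or frequent, itemsets. The required output is $L=\bigcup_j LL_j$. We write $L_{\rm odd}$ and $L_{\rm even}$ for the unions over the odd and the even sites.

### 2.2 Secure Multiparty Computation

The number $N$ is fixed, $m$ is polynomial in the security parameter, and $\approx$ denotes indistinguishability by nonuniform polynomial-time algorithms. The *view* of a site consists of its input, its coins, and the messages it receives. Since $L$ is a deterministic function of the inputs, the semihonest definition used in [1] takes the following form [9].

**Definition 2.1.** *A protocol privately computes $L$, revealing at most $\Lambda$, if its output is $L$ except with negligible probability and every site has a probabilistic polynomial-time simulator that, given that site's input, $L$, and $\Lambda$, produces an output indistinguishable from that site's view.*

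### 2.3 Commutative Encryption

The cipher is a family of commuting permutations $E_K$ of a set $G$. Site $j$ picks an independent key, encrypts with $E_j$, and decrypts with $D_j=E_j^{-1}$. For a set $S$ of sites, $E_S$ is the composition of the $E_j$ with $j\in S$, and $E_\emptyset$ is the identity.

Padding uses fake items from a set $F$ disjoint from $C$. Both $F$ and $G$ have superpolynomial size and can be sampled uniformly. Items enter the cipher through a public encoding $H:C\cup F\to G$. This is either an injection or a random oracle, to which all algorithms then have access. We make one security assumption.

**(P)** *Let $z$ be a list of polynomial length, consisting of the encodings of any given distinct items together with independent uniform points of $G$. For a fresh key $K$,*
$$(z,E_K(z))\approx(z,u),$$
*where $E_K$ acts entrywise and $u$ is a list of independent uniform points.*

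The requirement in [1] is multiple-message security: the encryptions of any two equally long lists of distinct points are indistinguishable. Taking the second list at random gives (P). The Appendix derives (P) for hashed exponentiation from the decisional Diffie–Hellman (DDH) assumption.

**Lemma 2.2.** *Assume (P). Let $X\subseteq C\cup F$ have polynomial size, and let $T$ be a set of sites. The table with entries $E_S(H(x))$, in rows $S\subseteq T$ and columns $x\in X$, is indistinguishable from the ideal table, which has the same row $\emptyset$ and independent uniform entries elsewhere.*

**Proof.** We use induction on $|T|$. For $T=\emptyset$, the tables are equal. By commutativity, adding a site with key $K$ turns the table $\tau$ into $(\tau,E_K(\tau))$. This is an efficient operation with a fresh key, so the induction hypothesis lets us replace $\tau$ by the ideal table. Then (P) lets us replace $E_K(\tau)$ by independent uniform entries. □

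## 3 Secure Union of Locally Large Itemsets

### 3.1 Problem Definition

The statistics to be disclosed are:

- **Point 1:** $|\bigcap_{j\in J}LL_j|$ for every set $J$ of at least two odd sites.
- **Point 2:** $|\bigcap_{j\in J}LL_j|$ for every set $J$ of at least two even sites.
- **Point 3:** $|L_{\rm even}\cap L_{\rm odd}|$.
- **Point 3′:** $|L_{\rm even}\cap\bigcap_{j\in J}LL_j|$ for every nonempty set $J$ of odd sites.

Points 1–3 are those of [1], in the strict reading that does not disclose the individual sizes $|LL_j|$. Point 3′ determines point 3 by inclusion–exclusion. For $N=3$, site 1 is the only odd site and the two points coincide.

### 3.2 Method

Protocol 1 is the protocol of [1].¹ Its sender shuffles every list afresh before transmission.

> **Protocol 1**
>
> *Phase 0.* Site $j$ pads $LL_j$ with random fakes to a set $A_j$ of size $m$. Let $V_{\rm odd}$, $V_{\rm even}$, and $U$ be the unions of the $A_j$ over odd, even, and all $j$.
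>
> *Phase 1.* Each list $H(A_j)$ is encrypted in turn by sites $j,j+1,\dots,j-1 \pmod N$. The last of them keeps it.
>
> *Phase 2.* The fully encrypted $A_j$ are gathered at site 0 for odd $j$ and at site 1 for even $j$. These sites merge them into encryptions of $V_{\rm odd}$ and $V_{\rm even}$.
>
> *Phase 3.* Site 1 sends the encrypted $V_{\rm even}$ to site 0, which merges it with the encrypted $V_{\rm odd}$.
>
> *Phase 4.* Sites $0,1,\dots,N-1$ in turn remove their keys from the merged list. Site $N-1$ announces the candidates whose encodings it finds there.

In the repaired version, the two halves are merged only after sites 0 and 1 have removed their keys.

> **Protocol 1′**
>
> Run Phases 0–2. Site 1 applies $D_1$ to the encrypted $V_{\rm even}$ and sends it to site 0. Site 0 applies $D_0$ to this list and to the encrypted $V_{\rm odd}$, and sends both to site 1 as separate lists. Site 1 applies $D_1$ to the odd list, merges the two, and sends the result to site 2. Phase 4 continues from there.

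¹ The pseudocode in [1] has some indexing slips: an extra transmission at the end of Phase 1, interchanged names for the merged lists, and a repeated last decryption. We follow its comments and accompanying text, as do [2] and [3].

**Theorem 3.1.** *Fix $N\ge3$ semihonest, noncolluding sites, and assume (P).*

*(a) Protocol 1 privately computes $L$, revealing at most points 1, 2, and 3′. For $N=3$, these are points 1, 2, and 3.*

*(b) Protocol 1′ privately computes $L$, revealing at most points 1, 2, and 3.*

**Proof.** We disregard the negligible event that two fakes coincide or that $H$ has a collision on $C\cup U$. By commutativity, site $N-1$ ends with $H(U)$, so the output is $L$.

Fix a site $i$. Apart from the announcement of $L$, each list it receives is a set $E_S(H(B))$ in fresh random order, where $B\subseteq U$. Call $B$ the *content* of the list and $S\setminus\{i\}$ its *tag*. Table 1 shows all these lists.

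**Table 1. The Lists Received by Each Site**

| Protocol | Receiver | Content | Tag |
|---|---|---|---|
| both | every $i$ | $A_j$, for each $j\ne i$ | $\{j,j+1,\dots,i-1\} \bmod N$ |
| both | $0$ | $A_j$, for odd $j\ne1$ | all sites but $0$ |
| both | $1$ | $A_j$, for even $j\ne2$ | all sites but $1$ |
| both | $i\ge2$ | $U$ | $\{i+1,\dots,N-1\}$ |
| 1 | $0$ | $V_{\rm even}$ | all sites but $0$ |
| 1 | $1$ | $U$ | $\{2,\dots,N-1\}$ |
| 1′ | $0$ | $V_{\rm even}$ | $\{2,\dots,N-1\}$ |
| 1′ | $1$ | $V_{\rm odd}$ and $V_{\rm even}$ | $\{2,\dots,N-1\}$ |

*The diagrams.* The tags in the first row are distinct, and all contain $i-1 \bmod N$. For $i\ge1$, the tag $\{i+1,\dots,N-1\}$ does not contain $i-1$. Hence only the following families of contents share a tag:

- at site 0, the odd $A_j$, joined by $V_{\rm even}$ in Protocol 1;
- at site 1, the even $A_j$;
- in Protocol 1′, the pair $A_2,V_{\rm even}$ at site 0 and the pair $V_{\rm odd},V_{\rm even}$ at site 1.

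Every other tag has a single content, which is some $A_j$ or $U$.

Each $A_j$ has size $m$, and no fake lies in two of them. Points 1 and 2 therefore give all intersection sizes among the $A_j$ of one parity, and hence $|V_{\rm odd}|$ and $|V_{\rm even}|$ by inclusion–exclusion. Point 3, available in both cases, equals $|V_{\rm odd}\cap V_{\rm even}|$ and so gives $|U|$. Also, $|A_2\cap V_{\rm even}|=m$. In case (a), point 3′ gives the intersections of $V_{\rm even}$ with the odd $A_j$. Thus all intersection sizes are known within each tag. By inclusion–exclusion, so is the size of every region in the Venn diagram of that tag's contents.

*The simulator.* Choose the coins of site $i$ honestly. For each nonempty tag, fill the regions of its diagram with the right numbers of independent uniform points of $G$, and read off its lists. The empty tag occurs only at site $N-1$, with content $U$. For this tag, take $L$ and the site's own fakes, add fresh fakes until the size is $|U|$, and apply $H$. Finally, apply $E_i$ to each list that should carry it, shuffle every list, and append $L$.

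*Indistinguishability.* Fix the inputs and the fakes. Consider the table of Lemma 2.2 with $X=U$ and with $T$ the set of sites other than $i$. The real view is efficiently computable from this table: choose the remaining coins of site $i$, look up each content in the row of its tag, and perform the simulator's final step. By the lemma, we may substitute the ideal table.

Each nonempty tag now labels $U$ with its own independent uniform points. Its lists are therefore its diagram filled with such points, regardless of which items occupy the regions. On averaging over the fakes, the empty tag gives $H(U)$, in which the other sites' fakes are random and independent of the rest of the view. This is the simulator's distribution. □

## 4 Difficulties with Four or More Sites

Nothing can be dropped from the leakage in part (a). In particular, point 3 cannot replace point 3′ once there are two odd sites.

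**Theorem 4.1.** *In Protocol 1, except with negligible probability, site 0 can compute points 1 and 3′ from its view, and site 1 can compute point 2. For every $N\ge4$ and every commutative cipher, Protocol 1 reveals more than $L$ and points 1–3. This remains so if all the sizes $|LL_j|$ are also disclosed.*

**Proof.** Site 0 holds each odd $A_j$, and also $V_{\rm even}$, under the same full encryption. Site 1 likewise holds each even $A_j$. Barring collisions, encoding and encryption preserve intersection sizes, and fakes lie in no intersection between different sites. This proves the first claim.

For the second, let $C=\{x,y\}$ and consider two inputs:

| | $LL_0$ | $LL_1$ | $LL_3$ | every other $LL_j$ |
|---|---|---|---|---|
| First input | $\{x\}$ | $\{x\}$ | $\{y\}$ | $\emptyset$ |
| Second input | $\{x\}$ | $\{y\}$ | $\{x\}$ | $\emptyset$ |

Both arise in the first mining iteration over two items, when each site holds one transaction containing exactly the items shown. They agree on the input of site 0, on $L$, and on every $|LL_j|$. In both, all numbers in points 1 and 2 are zero, and point 3 is one. A simulator for site 0 thus has the same output distribution on both.

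In the real view, the encrypted $A_1$ meets the encrypted $V_{\rm even}$ on the first input, and with overwhelming probability does not on the second. This test distinguishes the simulator's output from one of the two real views with advantage at least $1/2$, up to a negligible term. □

The gap in the proof in [1] lies in Phase 3. There the simulator chooses the common values at random from the merged list of site 0. But site 0 still has its separate lists from Phase 2, and sees which of them contain those values. Anonymous delivery in Phase 2 would not help, since the test uses only $A_1$, whose encryption site 0 completes itself.

Protocol 1′ defeats the test because $V_{\rm even}$ reaches site 0 with a different tag from the fully encrypted odd lists.

## 5 Communication and Computation Costs

The two protocols use the same keys and the same sequence of transmissions. Let $d=|L_{\rm odd}\cap L_{\rm even}|\le m$. In Protocol 1′, sites 0 and 1 each decrypt $|V_{\rm odd}|+|V_{\rm even}|=|U|+d$ values instead of $|U|$. The message from site 0 to site 1 grows by the same amount. The repair therefore costs $2d$ decryptions and $d$ transmitted ciphertexts, and the asymptotic estimates of [1] are unchanged.

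## 6 Conclusions and Further Work

For a fixed number of semihonest, noncolluding sites, and under (P), the privacy of the union protocol reduces to one induction and a table of messages. The argument proves the union theorem for three sites and gives the exact leakage for more, where the printed statement fails. It also restores the printed bound for a slightly changed protocol.

We have not treated collusion. Lemma 2.2 applies equally to the keys outside a coalition, so a similar table may determine what each coalition learns.

## Appendix: Cryptographic Notes on Property (P)

Let $G$ be a group of prime order $q$ with generator $g$, in which DDH holds. Let $E_a(z)=z^a$ for a uniform nonzero $a \bmod q$, and let $H$ be a random oracle into $G$. This is the Pohlig–Hellman cipher [10], restricted to prime order as in [6]. The restriction matters: on all of $\mathbb Z_p^*$, encryption preserves quadratic residuosity.

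Property (P) follows from the random self-reduction of DDH [8]. Given a challenge $(g^a,g^b,g^c)$, choose fresh uniform $r,s \bmod q$ for each position of the list, and set
$$z=g^r(g^b)^s,\qquad w=(g^a)^r(g^c)^s.$$
If $c=ab$, then $z$ is uniform and $w=z^a$. Otherwise $(z,w)$ is uniform on $G^2$, because the map $(r,s)\mapsto(r+bs,\,ar+cs)$ has determinant $c-ab\ne0$.

At a position that encodes an item $x$, define $H(x)=z$. Answer all other oracle queries with consistent uniform values. The events $a=0$, and $c=ab$ for a uniform $c$, each have probability $1/q$. A distinguisher for (P) therefore gives one for DDH, with a loss of $O(1/q)$ in advantage.

## References

[1] M. Kantarcioglu and C. Clifton, "Privacy-Preserving Distributed Mining of Association Rules on Horizontally Partitioned Data," *IEEE Trans. Knowledge and Data Eng.*, vol. 16, no. 9, pp. 1026–1037, 2004.

[2] T. Tassa, "Secure Mining of Association Rules in Horizontally Distributed Databases," *IEEE Trans. Knowledge and Data Eng.*, vol. 26, no. 4, 2014; arXiv:1106.5113.

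[3] B. Kuijpers, V. Lemmens, B. Moelans, and K. Tuyls, "Privacy Preserving ID3 over Horizontally, Vertically and Grid Partitioned Data," arXiv:0803.1555, 2008.

[4] J. Vaidya and C. Clifton, "Secure Set Intersection Cardinality with Application to Association Rule Mining," *J. Computer Security*, vol. 13, no. 4, 2005.

[5] B.A. Huberman, M. Franklin, and T. Hogg, "Enhancing Privacy and Trust in Electronic Communities," *Proc. First ACM Conf. Electronic Commerce*, pp. 78–86, 1999.

[6] R. Agrawal, A. Evfimievski, and R. Srikant, "Information Sharing Across Private Databases," *Proc. ACM SIGMOD Conf. Management of Data*, pp. 86–97, 2003.

[7] Y. Chen, M. Zhang, C. Zhang, M. Dong, and W. Liu, "Private Set Operations from Multi-Query Reverse Private Membership Test," *Proc. Public-Key Cryptography (PKC)*, 2024.

[8] M. Naor and O. Reingold, "Number-Theoretic Constructions of Efficient Pseudo-Random Functions," *J. ACM*, vol. 51, no. 2, pp. 231–262, 2004.

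[9] O. Goldreich, *Foundations of Cryptography, Volume 2: Basic Applications*. Cambridge Univ. Press, 2004.

[10] S.C. Pohlig and M.E. Hellman, "An Improved Algorithm for Computing Logarithms over GF(p) and Its Cryptographic Significance," *IEEE Trans. Information Theory*, vol. IT-24, pp. 106–110, 1978.
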